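# A SHORT PROOF OF THE CIFARELLI–MELILLI FORMULA FOR THE VARIANCE OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $V$ be the variance of a Dirichlet process whose parameter $\alpha$ is a nondegenerate finite measure on $\mathbb R$ with $\int\log(1+x^2)\,\alpha(dx)<+\infty$. For integer total mass and support in $[0,+\infty)$, Cifarelli and Melilli gave two expressions for the density of $V$ in terms of two independent copies of the random mean. We give a short proof of both, based on Plancherel's theorem, with no condition on the support or on the atoms of $\alpha$. The second expression is read in the sense of distributions, and an example shows that it has to be.

**1. Introduction.** The object of this note is the law of the variance $V=\int x^2p(dx)-W^2$ of a Dirichlet process $p$, where $W=\int x\,p(dx)$. Write $\alpha$ for the parameter of $p$ and $a$ for its total mass. Let $X$ and $Y$ be independent copies of $W$, and put $U=(X-Y)^2$. For integer $a$ and $\alpha$ supported in $[0,+\infty)$, Cifarelli and Melilli (2000, Theorem 3.1) recovered the density of $V$ from that of $U$ by one Abel integration and $a$ differentiations.

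Their proof starts from the explicit density of a Dirichlet mean, inverts a bivariate Laplace transform in one variable, and integrates by parts $2a-2$ times. Unbounded supports call for a truncation, and atoms of mass at least 1 call for a separate combinatorial computation of moments. A confluent hypergeometric transform then remains to be inverted.

Other representations of the law of $V$ were found by Regazzini, Guglielmi and Di Nunno (2002) and by Lijoi and Regazzini (2004). Two further papers are closest to ours. Epifani, Guglielmi and Melilli (2006) used the moment relation of Cifarelli and Melilli to obtain a stochastic equation linking $V$ and $U$. Our Proposition 3.1 is a form of that link, and we claim only its proof. Dolera and Favaro (2026) apply the identity of Cifarelli and Regazzini (1990) to the linear functional
$$\int(x-r)^2p(dx)=V+(W-r)^2. \tag{1}$$
For $a>1/2$ they also express a generalized Stieltjes transform of $V$ in terms of $\alpha$, and they invert it to obtain formulas different from those considered here. The use of (1), and of such a transform of $V$, should be credited to them.

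Our proof rests on the following observation. Since $s^2+(x-r)^2=|s+i(r-x)|^2$, the Stieltjes transform of order $a$ of (1) is the squared modulus of that of $W$. Now integrate over $r$. On one side $W$ disappears by translation invariance, leaving $V$. On the other side Plancherel's theorem produces the characteristic function of $X-Y$. The density of $W$ is never needed, and neither are moments, hypergeometric functions or a distinction between cases.

Section 2 proves the two elementary facts about $p$ that we use. Section 3 states the relation between $V$ and $X-Y$ and deduces the density of $V$ from it. Section 4 proves the relation.

**2. Preliminaries.** Let $\alpha$ be a finite Borel measure on $\mathbb R$ with total mass $a>0$. A random probability measure $p$ is a Dirichlet process with parameter $\alpha$ if, for each finite Borel partition $A_1,\dots,A_n$ of $\mathbb R$, the vector $(p(A_1),\dots,p(A_n))$ has the Dirichlet law with parameters $\alpha(A_1),\dots,\alpha(A_n)$ [Ferguson (1973)]. This is the law of independent gamma variables with these shapes and unit scale, divided by their sum. We assume throughout that
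$$\int\log(1+x^2)\,\alpha(dx)<+\infty. \tag{2}$$
We call $\alpha$ nondegenerate if it is not concentrated at one point. Logarithms and powers have their principal values, so that
$$z^{-b}=\frac1{\Gamma(b)}\int_0^{+\infty}t^{b-1}e^{-zt}\,dt,\qquad \operatorname{Re}z>0,\quad b>0. \tag{3}$$

The first lemma is the Cifarelli–Regazzini identity, together with the finiteness condition of Feigin and Tweedie (1989). For completeness we include the standard argument [compare Tsilevich, Vershik and Yor (2000) and Lijoi and Regazzini (2004)].

LEMMA 2.1. *Let $f:\mathbb R\to\mathbb C$ be measurable, with $\operatorname{Re}f\ge c$ for some $c>0$ and $\int\log(1+|f|)\,d\alpha<+\infty$. Then $\int|f|\,dp<+\infty$ almost surely, and*
$$\mathrm E\Big[\Big(\int f\,dp\Big)^{-a}\Big]=\exp\Big\{-\int\log f\,d\alpha\Big\}. \tag{4}$$

PROOF. Suppose first that $f$ is simple. Apart from an $\alpha$-null set, it takes values $z_1,\dots,z_n$ on sets of measures $a_1,\dots,a_n>0$. Use (3) and substitute $y=tw$, with $t=\sum_j y_j$ and $w$ in the unit simplex. This gives
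$$\prod_jz_j^{-a_j}=\int_{(0,+\infty)^n}e^{-\sum_j z_jy_j}\prod_j\frac{y_j^{a_j-1}}{\Gamma(a_j)}\,dy=\mathrm E\Big[\frac1{\Gamma(a)}\int_0^{+\infty}t^{a-1}e^{-t\int f\,dp}\,dt\Big],$$
which is (4), by (3) again.

For general $f$, monotone approximation gives (4) for the function $1+\varepsilon|f|$, with the convention $(+\infty)^{-a}=0$. Letting $\varepsilon\downarrow0$ shows that $\int|f|\,dp$ is finite with probability 1. Finally, choose simple $f_n\to f$ with $\operatorname{Re}f_n\ge c$ and $|f_n|\le|f|$. Then (4) passes to the limit by dominated convergence, because $|(\int f_n\,dp)^{-a}|\le c^{-a}$ and $|\log f_n|\le|\log c|+\log(1+|f|)+\pi/2$. □

Taking $f(x)=1+x^2$, we see that $W$ and $V$ are almost surely finite.

LEMMA 2.2. *If $\alpha$ is nondegenerate, the law of $V$ is absolutely continuous.*

PROOF. Choose $A=(-\infty,c]$ with $0<\alpha(A)<a$, and put $\theta=p(A)$, $p_1=p(\,\cdot\mid A)$, $p_2=p(\,\cdot\mid A^c)$. A sum of independent gamma variables with unit scale is independent of their proportions. Applying this within $A$ and within $A^c$, for each finite partition refining $\{A,A^c\}$, shows that the Beta variable $\theta$ is independent of $(p_1,p_2)$. If $p_j$ has mean $m_j$ and variance $v_j$, then $m_1\le c<m_2$ and
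$$V=\theta v_1+(1-\theta)v_2+\theta(1-\theta)(m_1-m_2)^2.$$
Given $(p_1,p_2)$, this is a nonconstant polynomial in $\theta$. It therefore falls in any fixed Lebesgue null set with probability 0. □

**3. The main result.** For $a>1/2$, let $\eta$ be a random variable independent of $p$, with density proportional to $(1-y^2)^{a-3/2}$ on $(-1,1)$. Then $\eta^2$ has the Beta law with parameters $1/2$ and $a-1/2$. We write $\beta=B(1/2,a-1/2)$ for the corresponding Beta integral, and $\overset{\rm st}{=}$ for equality in law. The following proposition is proved in Section 4.

PROPOSITION 3.1. *If $\alpha$ satisfies* (2) *and $a>1/2$, then*
$$X-Y\overset{\rm st}{=}2\eta\sqrt V. \tag{5}$$

One convention is needed before we state the theorem. If $\varphi$ is a density of $U$, the function $k(u)=u^{1/2}\varphi(u)$ need not be $a$ times differentiable (Example 3.1). We therefore let $k^{(a)}$ denote its derivative in the sense of distributions on $(0,+\infty)$, and we read the improper integral accordingly:
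$$\int_{4v}^{+\infty}(u-4v)^{-1/2}k^{(a)}(u)\,du=\lim_{R\to+\infty}\int_0^Ry^{-1/2}k^{(a)}(4v+y)\,dy. \tag{6}$$
The integral on the right is a convolution with a compactly supported integrable kernel, and the limit is taken in the sense of distributions in $v>0$. When $k^{(a)}$ is a locally integrable function with $\int_1^{+\infty}u^{-1/2}|k^{(a)}(u)|\,du<+\infty$, dominated convergence shows that (6) is the ordinary Lebesgue integral for almost every $v$.

THEOREM 3.1. *Let $\alpha$ be a nondegenerate finite measure on $\mathbb R$ which satisfies* (2) *and whose total mass is an integer $a\ge1$. Then $U$ and $V$ have densities $\varphi$ and $f_V$. For any version of $\varphi$ and almost every $v>0$,*
$$\begin{aligned}
f_V(v)&=\frac{(-1)^a}{\Gamma(a)}\,v^{a-1}\frac{d^a}{dv^a}\int_{4v}^{+\infty}u^{1/2}(u-4v)^{-1/2}\varphi(u)\,du\\
&=\frac{(-1)^a}{\Gamma(a)}\,v^{a-1}4^a\int_{4v}^{+\infty}(u-4v)^{-1/2}\frac{d^a}{du^a}\big\{u^{1/2}\varphi(u)\big\}\,du.
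\end{aligned} \tag{7}$$
*The derivative in the first line exists almost everywhere in the ordinary sense. The second line is read as in* (6)*; the limit there exists and is a locally integrable function.*

Nondegeneracy is implicit in the statement of Cifarelli and Melilli, since otherwise $U=V=0$ and there are no densities.

PROOF. By Lemma 2.2, $V$ has a density; in particular $V>0$ almost surely. By (5), $U\overset{\rm st}{=}4V\eta^2$. Conditioning on $V$, we find that $U$ has a density $\varphi$ and that, for almost every $u>0$,
$$k(u)=u^{1/2}\varphi(u)=\beta^{-1}\,\mathrm E\big[(4V)^{1-a}(4V-u)^{a-3/2}I_{\{4V>u\}}\big].$$
For $w>4v$ we have $\int_{4v}^w(u-4v)^{-1/2}(w-u)^{a-3/2}\,du=\beta\,(w-4v)^{a-1}$. Tonelli's theorem therefore gives, for every $v>0$,
$$H(v):=\int_{4v}^{+\infty}(u-4v)^{-1/2}k(u)\,du=\int_v^{+\infty}(y-v)^{a-1}\,y^{1-a}f_V(y)\,dy\le1. \tag{8}$$
Thus $H/\Gamma(a)$ is obtained from $y^{1-a}f_V(y)$ by $a$ successive integrations from $+\infty$. All of them converge, since $(y-v)^jy^{1-a}\le v^{j+1-a}$ for $y>v$ and $0\le j\le a-1$. Hence $H$ is of class $C^{a-1}$, the function $H^{(a-1)}$ is locally absolutely continuous, and
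$$H^{(a)}(v)=(-1)^a\Gamma(a)\,v^{1-a}f_V(v)$$
both almost everywhere and in the sense of distributions. This is the first line of (7).

For the second line, put $H_R(v)=\int_0^Ry^{-1/2}k(4v+y)\,dy$. Convolution commutes with differentiation, so
$$H_R^{(a)}(v)=4^a\int_0^Ry^{-1/2}k^{(a)}(4v+y)\,dy.$$
Since $0\le H_R\uparrow H\le1$, we have $H_R\to H$, and hence $H_R^{(a)}\to H^{(a)}$, in the sense of distributions. □

REMARK 3.1. Formula (8) holds, with the same proof, for every real $a>1/2$. Its inversion is the classical one for multiply monotone functions [Williamson (1956)].

REMARK 3.2. The Laplace transform in Proposition 3.1 of Cifarelli and Melilli (2000) was not needed above, but it also follows from (5), for every $a>1/2$. We have $\mathrm E(\eta^{2n})=(1/2)_n/(a)_n$, where $(b)_n=\Gamma(b+n)/\Gamma(b)$. Termwise integration then gives $\mathrm E[{}_1F_1(a;1/2;-x\eta^2)]=e^{-x}$. Taking $x=zV$ and averaging over $V$, we obtain
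$$\mathrm E(e^{-zV})=\mathrm E\big[{}_1F_1(a;1/2;-zU/4)\big],\qquad z>0.$$
Fubini's theorem applies because the integrand is bounded by 1. Indeed, expanding the cosine shows that ${}_1F_1(a;1/2;-x)=\mathrm E[\cos(2\sqrt{xT})]$ for $x\ge0$, where $T$ is a gamma variable with shape $a$.

EXAMPLE 3.1. Let $\alpha=\delta_0+\delta_1$, so that $a=2$, $W$ is uniform on $(0,1)$ and $V=W(1-W)$. Here $k(u)=(1-\sqrt u)I_{(0,1)}(u)$ and
$$k''=\tfrac14u^{-3/2}I_{(0,1)}(u)+\tfrac12\delta_1.$$
For $0<v<1/4$, the second line of (7) gives
$$f_V(v)=2\sqrt{1-4v}+\frac{8v}{\sqrt{1-4v}}=\frac2{\sqrt{1-4v}},$$
which is the density of $W(1-W)$. The pointwise derivative of $k$ would give only the term $2\sqrt{1-4v}$, whose integral is $1/3$. So the second line of (7) is false in general if the derivative is taken pointwise.

**4. The proof of Proposition 3.1.** Let $\chi(t)=\mathrm E(e^{itW})$, so that $X-Y$ has characteristic function $|\chi|^2$. Fix $s>0$.

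STEP 1. For $r\in\mathbb R$, put $f(x)=s+i(r-x)$. By (2), Lemma 2.1 applies both to $f$ and to $|f|^2=s^2+(x-r)^2$. Since $\log|f|^2=2\operatorname{Re}\log f$, the right side of (4) for $|f|^2$ is the squared modulus of the right side for $f$. In view of (1), this says that
$$\mathrm E\big[(s^2+V+(W-r)^2)^{-a}\big]=\Big|\mathrm E\big[(s+i(r-W))^{-a}\big]\Big|^2. \tag{9}$$
The same factorization underlies the representation of the variance gamma process as a difference of two independent gamma processes [Madan and Seneta (1990)].

STEP 2. We integrate (9) over $r\in\mathbb R$. On the left, we use Tonelli's theorem, the substitution $r=W+y\sqrt{s^2+V}$ and the integral $\int_{\mathbb R}(1+y^2)^{-a}\,dy=\beta$. On the right, (3) and Fubini's theorem give
$$\mathrm E\big[(s+i(r-W))^{-a}\big]=\frac1{\Gamma(a)}\int_0^{+\infty}e^{-irt}\,t^{a-1}e^{-st}\chi(t)\,dt.$$
Because $a>1/2$, this is the Fourier transform of a function in $L^1\cap L^2$, so Plancherel's theorem applies. The result is
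$$\beta\,\mathrm E\big[(s^2+V)^{1/2-a}\big]=\frac{2\pi}{\Gamma(a)^2}\int_0^{+\infty}t^{2a-2}e^{-2st}|\chi(t)|^2\,dt. \tag{10}$$

STEP 3. We write the left side of (10) as a Laplace transform too. The variable $\eta$ is distributed as the mean of a Dirichlet process with parameter $(a-\frac12)(\delta_{-1}+\delta_1)$, whose total mass is $2a-1$. For $v\ge0$, apply Lemma 2.1 to that process with $f(x)=s-ix\sqrt v$, and then use (3):
$$(s^2+v)^{1/2-a}=\mathrm E\big[(s-i\eta\sqrt v)^{1-2a}\big]=\frac{2^{2a-1}}{\Gamma(2a-1)}\int_0^{+\infty}t^{2a-2}e^{-2st}\,\mathrm E\big(e^{2it\eta\sqrt v}\big)\,dt.$$
Integrate with respect to the law of $V$ and compare with (10). For a constant $C$ depending only on $a$, we obtain
$$\int_0^{+\infty}t^{2a-2}e^{-2st}\Big\{|\chi(t)|^2-C\,\mathrm E\big(e^{2it\eta\sqrt V}\big)\Big\}\,dt=0\qquad\text{for all }s>0.$$
The expression in braces is bounded and continuous. By uniqueness of Laplace transforms it vanishes for all $t>0$, and letting $t\downarrow0$ gives $C=1$. Thus the characteristic functions of $X-Y$ and $2\eta\sqrt V$ agree on $[0,+\infty)$ and, by conjugation, on $\mathbb R$. This proves (5). □
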